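\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Cacc}{C_{\mathrm{acc}}}
\newcommand{\Dcl}{\Delta_{\mathrm{cl}}}
\newcommand{\Dcq}{\Delta_{\mathrm{cq}}}
\allowdisplaybreaks

\begin{document}

\title{The gap between worst-input and i.i.d.\ resolvability of classical-quantum channels}
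\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi, Cheng and Gao observed that the worst input of a memoryless channel can have a larger resolvability rate than every independent and identically distributed (i.i.d.) input.
We determine how large this gap can be for channels with $m$ input letters and an arbitrary finite output dimension, as $m\to\infty$.
For classical channels, the largest gap is $\ln\ln m+1-o(1)$ nats.
For classical-quantum channels, it is exponentially larger, namely $(1/e+o(1))\ln m$.
More precisely, i.i.d.\ and worst-input rates of $(r+o(1))\ln m$ and $(c+o(1))\ln m$, with $0<r\le 1$, occur together for classical-quantum channels if and only if $r\le c\le r(1+\ln(1/r))$.
The classical upper bound comes from tilting the capacity-achieving input by skewed stable random variables.
The extremal quantum channels combine randomness extractors with an uncertainty principle for random bases.
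\end{abstract}

\begin{IEEEkeywords}
Channel resolvability, classical-quantum channel, worst input, i.i.d.\ input, stable distribution, uncertainty principle
\end{IEEEkeywords}

\section{Introduction}\label{S1}

In channel resolvability, one reproduces the output of a channel from a uniformly chosen codeword, and asks how small the codebook can be.
Han and Verd\'u \cite{HV} showed that the rate needed for the worst input of a discrete memoryless channel is its capacity.
They also noticed that a fixed input may need less than its mutual information, since a cheaper input may induce the same output.
Error bounds and the application to wiretap channels were developed in \cite{H06}, and the strong converse for a fixed i.i.d.\ input was proved in \cite{WH}.
The paper \cite{HPW} studies the exponents of optimal codes.

For classical-quantum (CQ) channels, Hayashi, Cheng and Gao \cite{HCG} determined both rates.
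The worst input needs the capacity $C(W)$.
An i.i.d.\ input $p$ needs the least mutual information $R(p,W)$ of an input with the same output state.
Exponents of random codebooks are treated in \cite{CG,CGLQ}, and the paper \cite{TW} attains $C(W)$ by a deterministic algorithm.

The paper \cite{HCG} stresses that the first formula is not the maximum of the second.
It illustrates this with a classical channel with three input letters, for which the difference is below one bit.
We ask how far this separation can be pushed.
That is, we study
\begin{align*}
\Delta(W):=C(W)-\sup_p R(p,W),
\end{align*}
the amount of randomness per channel use that is overlooked when a simulator is designed for i.i.d.\ inputs only.
For $m$ input letters, $\Delta(W)\le\ln m$ holds trivially.
We know of no better general bound in the literature, and of no published family whose gap grows with $m$.

Our first result settles the classical case, including the additive constant.
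For $m\ge3$, the gap never exceeds $\ln\ln m+1$ nats, and this value is approached within $o(1)$.
To prove the bound, we need an input all of whose equivalent inputs are expensive.
We obtain it by tilting the capacity-achieving input at random.
The tilt uses the maximally skewed stable law of index one, which Clifford and Cosma \cite{CC} introduced into the estimation of the entropy of a data stream.

Our second result shows that CQ channels behave differently, although their two rates are given by the same formulas.
Their largest gap is $(1/e+o(1))\ln m$, and we find the entire region of pairs of rates on the scale $\ln m$.
Thus, a gap of $g$ nats requires $\exp(e^{g-1+o(1)})$ letters for classical channels, but only $\exp((e+o(1))g)$ letters for CQ channels.

The extremal channel reveals its input at one of several resolutions.
Its weights have the same profile as the classical ensembles of Jain, Nayak and Su \cite{JNS}, who separated the Holevo information from the divergence information, and the boundary curve of our region also appears in their bounds.
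By our first result, however, no classical ensemble gives a gap of order $\ln m$.
The difficulty is that equivalent inputs must have \emph{exactly} the same output.
A randomness extractor makes the coarse outputs of any large codebook nearly uniform, but the remaining deviation can follow an enormous number of patterns, and few letters are available to reproduce them.
We show that few letters suffice once the output symbols are replaced by suitable non-orthogonal states.
The underlying property of random bases is familiar from Kashin representations \cite{LV} and from the locking of classical correlations \cite{HLSW}, where uncertainty relations have also been combined with extractors \cite{FHS}.

Section \ref{S2} gives the definitions and states the theorems.
Section \ref{S3} treats classical channels.
We construct the extremal CQ channels in Section \ref{S4}, and prove their optimality in Section \ref{S5}.
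Section \ref{S6} lists questions that remain open.

{\bf Notations.}
Logarithms are natural, and $[n]:=\{1,\ldots,n\}$.
We write $H(\rho):=-\Tr\rho\ln\rho$ and $D(\rho\|\sigma):=\Tr\rho(\ln\rho-\ln\sigma)$, and identify distributions with diagonal states.
The positive part of a Hermitian operator $A$ is $A_+$, and $\conv$ denotes the convex hull.

\section{Formulation of the Resolvability Gap and our results}\label{S2}

A CQ channel $W$ assigns a state $W_x$ on a finite-dimensional Hilbert space to each letter $x$ of a finite set $\cX$.
It is \emph{classical} when the $W_x$ are distributions on a finite set $\cY$.
For a distribution $p$ on $\cX$, put
\begin{align*}
W(p):=\sum_x p(x)W_x,\qquad
I(p,W):=H(W(p))-\sum_x p(x)H(W_x)=\sum_xp(x)D(W_x\|W(p)).
\end{align*}
The least error of a codebook of size $M$ is
\begin{align*}
\varepsilon(p,W,M):=\min_{x_1,\ldots,x_M\in\cX}\frac12\Big\|\frac1M\sum_{i=1}^MW_{x_i}-W(p)\Big\|_1 .
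\end{align*}
For $\epsilon\in(0,1)$, the fixed-input and the worst-input resolvability rates are
\begin{align*}
R_\epsilon(p,W)&:=\liminf_{n\to\infty}\frac1n\ln\min\big\{M \,\big|\, \varepsilon(p^{\otimes n},W^{\otimes n},M)\le\epsilon\big\},\\
R_\epsilon(W)&:=\liminf_{n\to\infty}\frac1n\ln\min\big\{M \,\big|\, \varepsilon(p_n,W^{\otimes n},M)\le\epsilon\text{ for all distributions $p_n$ on }\cX^n\big\}.
\end{align*}

\begin{prop}[\protect{\cite[Theorems 1 and 2]{HCG}}]\label{P1}
For every CQ channel $W$, every $p$ and every $\epsilon\in(0,1)$,
\begin{align}
R_\epsilon(p,W)=R(p,W):=\min_{q:W(q)=W(p)}I(q,W),\qquad
R_\epsilon(W)=C(W):=\max_qI(q,W).\label{rates}
\end{align}
\end{prop}

Accordingly, we define the \emph{i.i.d.\ resolvability} and the \emph{resolvability gap} by
\begin{align*}
\Riid(W):=\sup_pR(p,W),\qquad \Delta(W):=C(W)-\Riid(W)\ge0 .
\end{align*}
Let $\Dcl(m)$ be the supremum of $\Delta(W)$ over classical channels with $m$ input letters, and let $\Dcq(m)$ be the supremum over CQ channels with $m$ input letters.
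The output is finite but of unrestricted size.
Duplicating a letter changes neither $C(W)$ nor $\Riid(W)$, so a channel with fewer letters can always be padded to $m$ letters.

\begin{exam}
Take $W_0=(1,0)$, $W_1=(0,1)$ and $W_{\mathsf e}=(\frac12,\frac12)$.
This is the noiseless case of \cite[Example 3]{HCG}; see also \cite{HV}.
The minimum in \eqref{rates} puts as much weight as possible on $\mathsf e$, so it uses at most one of the letters $0$ and $1$.
Hence $\Riid(W)$ is the capacity $\ln\frac54$ of the Z-channel with crossover probability $\frac12$, and $\Delta(W)=\ln\frac85$.
\end{exam}

To describe the quantum case, define for $r\ge0$
\begin{align}
\varphi(r):=\int_0^1\min\Big\{1,\frac rt\Big\}\,dt .\label{phi}
\end{align}
Then $\varphi(0)=0$, $\varphi(r)=r(1+\ln\frac1r)$ for $0<r\le1$, and $\varphi(r)=1$ for $r\ge1$.
This function is continuous, and it is strictly increasing on $[0,1]$.
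The maximum of $\varphi(r)-r$ is $1/e$, attained at $r=1/e$.
We prove the following two theorems.

\begin{theorem}[Classical Channels]\label{T1}
For $m\ge3$, we have $\Dcl(m)\le\ln\ln m+1$. Moreover,
\begin{align*}
\lim_{m\to\infty}\big(\Dcl(m)-\ln\ln m\big)=1 .
\end{align*}
\end{theorem}

\begin{theorem}[CQ Channels]\label{T2}
For $m\ge3$, we have $\Dcq(m)\le\frac1e\ln m+\ln\ln m+4$. Moreover,
\begin{align*}
\lim_{m\to\infty}\frac{\Dcq(m)}{\ln m}=\frac1e .
\end{align*}
There is a sequence of CQ channels $W^{(m)}$ with $m$ input letters such that
\begin{align}
\lim_{m\to\infty}\frac{\Riid(W^{(m)})}{\ln m}=r,\qquad
\lim_{m\to\infty}\frac{C(W^{(m)})}{\ln m}=c\label{pair}
\end{align}
if and only if $0\le r\le1$ and $r\le c\le\varphi(r)$.
\end{theorem}

For classical channels, Theorem \ref{T1} allows only $c=r$ in \eqref{pair}.
For CQ channels, the ratio $c/r$ can be arbitrarily large.

\section{The Gap for Classical Channels}\label{S3}

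\subsection{Upper bound}\label{S3A}
We use the following property of the maximally skewed stable law of index one.

\begin{prop}[\protect{\cite[Lemma 2.1]{CC}}]\label{P2}
There is a random variable $\xi>0$ with $\E\,\xi^s=s^s$ for all $s>0$.
\end{prop}

\begin{lemma}\label{L1}
A classical channel $W$ with $m\ge3$ input letters satisfies $\Delta(W)\le\ln\ln m+1$.
\end{lemma}

\begin{proof}
Let $\xi_y$, $y\in\cY$, be independent copies of $\xi$.
Define a random linear functional and random weights by
\begin{align*}
\cL(P):=\sum_yP(y)\ln\xi_y,\qquad
\Lambda_x:=e^{H(W_x)+\cL(W_x)}=\prod_{y:W_x(y)>0}\Big(\frac{\xi_y}{W_x(y)}\Big)^{W_x(y)} .
\end{align*}
As in \cite[Lemma 2.2]{CC}, the dependence on $x$ cancels in the moments. For $s>0$,
\begin{align}
\E\Lambda_x^s=\prod_{y:W_x(y)>0}\frac{(sW_x(y))^{sW_x(y)}}{W_x(y)^{sW_x(y)}}=s^s .\label{moments}
\end{align}

Let $p$ achieve the capacity, so that $D(W_x\|W(p))=C(W)$ whenever $p(x)>0$ \cite[Theorem 4.5.1]{Gal}.
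For a fixed realization of $(\xi_y)$, set
\begin{align*}
Z:=\sum_xp(x)\Lambda_x,\qquad \tilde p(x):=\frac{p(x)\Lambda_x}{Z},\qquad\rho:=W(\tilde p).
\end{align*}
The data-processing inequality gives
\begin{align}
I(\tilde p,W)=\sum_x\tilde p(x)D(W_x\|W(p))-D(\rho\|W(p))\ge C(W)-D(\tilde p\|p).\label{tilt1}
\end{align}
Since $\cL$ is linear, every $q$ with $W(q)=\rho$ satisfies
$I(q,W)=H(\rho)+\cL(\rho)-\sum_xq(x)\ln\Lambda_x$.
We apply this to both $q$ and $\tilde p$, and obtain
\begin{align}
I(q,W)-I(\tilde p,W)=\sum_x\tilde p(x)\ln\Lambda_x-\sum_xq(x)\ln\Lambda_x
\ge D(\tilde p\|p)+\ln Z-\ln\max_x\Lambda_x .\label{tilt2}
\end{align}
Adding \eqref{tilt1} and \eqref{tilt2} shows that $R(\tilde p,W)\ge C(W)+\ln Z-\ln\max_x\Lambda_x$.
Hence
\begin{align*}
e^{\Delta(W)}Z\le\max_x\Lambda_x
\end{align*}
for every realization.
By \eqref{moments}, $\E Z=1$.
Taking expectations and choosing $s=\ln m\ge1$, we conclude that
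\begin{align*}
e^{\Delta(W)}\le\E\max_x\Lambda_x\le\Big(\sum_x\E\Lambda_x^s\Big)^{1/s}=m^{1/s}s=e\ln m .
\end{align*}
\end{proof}

\subsection{Lower bound}\label{S3B}
We first reduce the construction to a covering problem.
The covering points sit in the first argument of the relative entropy; the thesis \cite{Tang} studies the opposite order.

\begin{lemma}\label{L2}
Let $W$ be classical.
If $\min_xD(W_x\|\tau)\le a$ for every distribution $\tau$ on $\cY$, then $\Riid(W)\le a$.
\end{lemma}

\begin{proof}
Fix $p$ and put $\rho=W(p)$.
The constraint $\sum_xq(x)W_x=\rho$ already forces $\sum_xq(x)=1$.
By linear programming duality, there is $g:\cY\to\mathbb R$ such that
\begin{align*}
\sum_yW_x(y)g(y)\ge H(W_x)\ \text{ for all }x,\qquad
\sum_y\rho(y)g(y)=\max_{q:W(q)=\rho}\sum_xq(x)H(W_x).
\end{align*}
Let $\tau=e^{-g}/Z$ with $Z=\sum_ye^{-g(y)}$.
The first relation says that $D(W_x\|\tau)\ge\ln Z$ for all $x$, so $\ln Z\le a$.
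The second says that $R(p,W)=\ln Z-D(\rho\|\tau)\le a$.
\end{proof}

\begin{lemma}\label{L3}
Fix $\eta\in(0,\frac12)$.
For large $m$, put $s=\ln m$ and $d=\lceil s^4\rceil$.
Then there is a family of at most $m$ distributions on $[d]$, including all point masses, such that for every distribution $\tau$ on $[d]$, some member $P$ satisfies
\begin{align*}
D(P\|\tau)\le\ln d-\ln s-1+5\eta .
\end{align*}
\end{lemma}

\begin{proof}
Let $\cT$ consist of the normalizations $\tau'$ of the vectors $(\lfloor d^2\tau(y)\rfloor)_y$.
Then $|\cT|\le(d^2+1)^d$.
Since $\tau'\le\frac d{d-1}\tau$, we have $D(P\|\tau)\le D(P\|\tau')+\eta$ for large $m$.
It therefore suffices to treat $\tau\in\cT$, with $4\eta$ in place of $5\eta$.
If $\tau(y)\ge3s/d$ for some $y$, the point mass at $y$ works.
We assume from now on that $\max_y\tau(y)<3s/d$.
The estimates below hold for large $s$, uniformly in such $\tau$.

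On the support of $\tau$, put $g(y):=\ln(d\tau(y))$, and let $\theta:=\E_\tau g\in[0,\ln 3s]$.
Because $t\ln^2t\le1$ on $(0,1]$, we have $\E_\tau g^2\le\ln^2(3s)+1$.
Set
\begin{align*}
K:=\Big\lfloor\frac s{\theta+2\eta}\Big\rfloor,\qquad\text{so that}\quad\frac s{2\ln3s}\le K\le\frac s{2\eta}.
\end{align*}
Call $(y_1,\ldots,y_K)\in(\supp\tau)^K$ \emph{good for $\tau$} if its entries are distinct and $|\frac1K\sum_ig(y_i)-\theta|\le\eta$.
The empirical distribution $P$ of a good tuple satisfies
\begin{align*}
D(P\|\tau)\le\ln d-\ln K-\theta+\eta
\le\ln d-\ln s+\ln(\theta+2\eta)-\theta+2\eta
\le\ln d-\ln s-1+4\eta,
\end{align*}
where the last step uses $\ln t\le t-1$.

By Chebyshev's inequality and a union bound over collisions, a sample from $\tau^{\otimes K}$ fails to be good with probability at most
\begin{align*}
\frac{\ln^2(3s)+1}{K\eta^2}+\frac{3sK^2}d\le\frac12 .
\end{align*}
A good tuple has $d^{-K}\ge e^{-K(\theta+\eta)}\prod_i\tau(y_i)$.
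Hence a uniformly random tuple in $[d]^K$ is good with probability at least
\begin{align*}
\tfrac12e^{-K(\theta+\eta)}\ge\tfrac12e^{-s+K\eta}\ge\tfrac12e^{-s+2\sqrt s}.
\end{align*}
For each length from $1$ to $\lfloor s/(2\eta)\rfloor$, draw $\lceil e^{s-\sqrt s}\rceil$ independent uniform tuples.
The probability that one of the $\tau\in\cT$ under consideration has no good tuple is at most $(d^2+1)^d\exp(-\frac12e^{\sqrt s})<1$.
Fix a successful draw.
Its empirical distributions and the $d$ point masses number at most $d+\frac s{2\eta}\lceil e^{s-\sqrt s}\rceil\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The upper bound is Lemma \ref{L1}.
The family of Lemma \ref{L3}, viewed as a channel, has capacity $\ln d$ because it contains all point masses.
By Lemma \ref{L2}, its gap is at least $\ln\ln m+1-5\eta$, and $\eta$ is arbitrarily small.
\end{proof}

\section{Direct part for the Gap of CQ Channels}\label{S4}

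This section constructs the channels that reach the boundary $c=\varphi(r)$.

\subsection{Exact decomposition of nearly uniform mixtures}\label{S4A}
We start with a standard uncertainty principle of the kind used in \cite{LV}, and include its proof.

\begin{lemma}\label{L4}
For each integer $L\ge2$, there is $\kappa\in(0,1)$ such that, for all large $d$, there are $L$ orthonormal bases of $\mathbb C^d$ whose rank-one projections $\psi_1,\ldots,\psi_{Ld}$ satisfy
\begin{align}
\Big\|\sum_{i\in S}\psi_i\Big\|<2\qquad\text{whenever }|S|\le\kappa d .\label{UP}
\end{align}
\end{lemma}

\begin{proof}
Take the columns of independent Haar unitaries $U_1,\ldots,U_L$, and let $k=\lfloor\kappa d\rfloor$.
For $a\ne a'$ and fixed unit vectors $v,w$,
\begin{align*}
\Pr\Big\{|\langle v|U_a^\dagger U_{a'}|w\rangle|>\frac1{2L}\Big\}=\Big(1-\frac1{4L^2}\Big)^{d-1}.
\end{align*}
The unit sphere of $\mathbb C^k$ has a $\frac14$-net of size at most $9^{2k}$, and the norm of a $k\times k$ matrix is at most twice its largest matrix element between two net points.
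So all $k\times k$ submatrices of all $U_a^\dagger U_{a'}$ with $a\neq a'$ have norm at most $1/L$, except with probability at most
$L^2\binom dk^29^{4k}e^{-(d-1)/(4L^2)}$.
This is less than $1$ when $\kappa$ is small in terms of $L$ and $d$ is large.

Fix such bases, and group the vectors indexed by $S$ according to their basis.
Their Gram matrix has identity blocks on the diagonal and blocks of norm at most $1/L$ elsewhere.
Its norm is at most $1+(L-1)/L$, and it equals the left side of \eqref{UP}.
\end{proof}

The next lemma is the only place where the construction needs non-commuting states.
We write $\pi_n$ for the maximally mixed state on $(\mathbb C^d)^{\otimes n}$.

\begin{lemma}\label{L5}
For each $\delta\in(0,1)$, there are integers $d\ge2$, $b\in[d,d^{1+\delta}]$ and $F$, and a real number $\alpha\ge1$, with the following property.
For every $n\ge1$, there are pure states $\psi_y$, $y\in[b]^n$, and a set $\cZ_n$ of at most $Fb^n$ states, all on $(\mathbb C^d)^{\otimes n}$, such that for every $\lambda\in(0,1)$ and every distribution $\nu$ on $[b]^n$,
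\begin{align}
\frac12\sum_y|\nu(y)-b^{-n}|\le\lambda^\alpha d^{-\delta n}
\quad\Longrightarrow\quad
\sum_y\nu(y)\psi_y\in(1-\lambda)\pi_n+\lambda\conv\cZ_n .\label{fill}
\end{align}
\end{lemma}

\begin{proof}
{\bf Step 1:} We define the states.
Choose an integer $L\ge12/\delta$, and take $\kappa$ and the projections $\psi_i$ from Lemma \ref{L4}.
Put
\begin{align*}
b:=Ld,\qquad\alpha:=\log_2b,\qquad\theta:=(L/\kappa)^{1/\alpha}\ge1,\qquad A:=\theta+4/L .
\end{align*}
Then $A^\alpha\le(L/\kappa)e^{4\alpha/L}\le(L/\kappa)(Ld)^{\delta/2}$.
Since $L$ and $\kappa$ do not depend on $d$, we can fix $d$ so large that
\begin{align}
b\le d^{1+\delta},\qquad A^\alpha\le d^\delta .\label{Achoice}
\end{align}
Let $\cZ_1$ consist of the states $\psi_i$ and the normalizations of the positive operators $2I-\sum_{i\in S}\psi_i$ with $|S|\le\kappa d$.
Let $F:=|\cZ_1|$, and define recursively
\begin{align*}
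\cZ_n:=\{\psi_i\otimes\zeta\,|\,i\in[b],\ \zeta\in\cZ_{n-1}\}\cup\{\zeta\otimes\pi_{n-1}\,|\,\zeta\in\cZ_1\}.
\end{align*}
Then $|\cZ_n|\le F(1+b+\cdots+b^{n-1})\le Fb^n$, and $\cZ_n$ contains every $\psi_y:=\psi_{y_1}\otimes\cdots\otimes\psi_{y_n}$.

For Hermitian operators on $(\mathbb C^d)^{\otimes n}$, write $X\preceq Y$ if $Y-X$ is a non-negative linear combination of elements of $\cZ_n$.
For $f:[b]^n\to\mathbb R$, put
\begin{align*}
\Psi_n(f):=b^{-n}\sum_yf(y)\psi_y,\qquad\|f\|_\alpha:=\Big(b^{-n}\sum_y|f(y)|^\alpha\Big)^{1/\alpha}.
\end{align*}
Note that $\Psi_n(1)=\pi_n$, and that $f\le f'$ implies $\Psi_n(f)\preceq\Psi_n(f')$.

{\bf Step 2:} We show by induction that
\begin{align}
\Psi_n(f)\preceq A^n\|f\|_\alpha\,\pi_n\qquad\text{for all }f\ge0 .\label{cone}
\end{align}
For $n=1$, we may assume $\|f\|_\alpha=1$.
Then $f\le b^{1/\alpha}=2$, and the set $S=\{i\,|\,f(i)>\theta\}$ has at most $b\theta^{-\alpha}=\kappa d$ elements.
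Therefore,
\begin{align*}
\Psi_1(f)\preceq\theta\pi_1+\frac2b\sum_{i\in S}\psi_i\preceq\theta\pi_1+\frac4bI=A\pi_1 .
\end{align*}
For $n\ge2$, put $f_i:=f(i,\cdot)$ and $g(i):=\|f_i\|_\alpha$, so that $\|g\|_\alpha=\|f\|_\alpha$. Then
\begin{align*}
\Psi_n(f)=\frac1b\sum_i\psi_i\otimes\Psi_{n-1}(f_i)
\stackrel{(a)}{\preceq}A^{n-1}\Psi_1(g)\otimes\pi_{n-1}
\stackrel{(b)}{\preceq}A^n\|g\|_\alpha\,\pi_n .
\end{align*}
Step $(a)$ uses the induction hypothesis and the first part of $\cZ_n$.
Step $(b)$ uses the case $n=1$ and the second part of $\cZ_n$.

{\bf Step 3:} We derive \eqref{fill}.
Let $h:=b^n\nu$ and $f:=\max\{1-h,0\}$.
Since $0\le f\le1$, we have
\begin{align*}
\|f\|_\alpha^\alpha\le b^{-n}\sum_yf(y)=\frac12\sum_y|\nu(y)-b^{-n}|\le\lambda^\alpha d^{-\delta n}.
\end{align*}
By \eqref{Achoice}, $A^n\|f\|_\alpha\le\lambda$.
As $h\ge1-f$, \eqref{cone} yields
\begin{align*}
\sum_y\nu(y)\psi_y=\Psi_n(h)\succeq\pi_n-\Psi_n(f)\succeq(1-\lambda)\pi_n .
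\end{align*}
The difference of the two ends is a non-negative combination of states in $\cZ_n$, and it has trace $\lambda$.
Hence it lies in $\lambda\conv\cZ_n$.
\end{proof}

We now compose these states with a random extractor; compare \cite{RT}.

\begin{lemma}\label{L6}
In the setting of Lemma \ref{L5}, let $\lambda\in(0,1)$, and let $N\ge b^n$ be an integer.
There are states $\omega_1,\ldots,\omega_N$ on $(\mathbb C^d)^{\otimes n}$, each of rank at most
$\ell:=\lceil\lambda^{-2\alpha}d^{2\delta n}\ln(2N)\rceil$,
such that
\begin{align}
\frac1{|S|}\sum_{x\in S}\omega_x\in(1-\lambda)\pi_n+\lambda\conv\cZ_n
\qquad\text{for every }S\subset[N]\text{ with }|S|\ge b^n .\label{ext}
\end{align}
\end{lemma}

\begin{proof}
Put $M=b^n$ and $\beta=\lambda^\alpha d^{-\delta n}$.
Draw $y_{x,k}$, for $x\in[N]$ and $k\in[\ell]$, independently and uniformly from $[b]^n$, and let $\omega_x:=\frac1\ell\sum_k\psi_{y_{x,k}}$.
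For $|S|=M$, let $\nu_S$ be the empirical distribution of the $M\ell$ points $y_{x,k}$ with $x\in S$.
For $T\subset[b]^n$, Hoeffding's inequality gives
\begin{align*}
\Pr\{\nu_S(T)-|T|/M>\beta\}\le e^{-2\beta^2M\ell}\le(2N)^{-2M}.
\end{align*}
There are at most $(2N)^M$ pairs $(S,T)$.
So, for some draw, every $\nu_S$ satisfies the hypothesis of \eqref{fill}.
This proves \eqref{ext} for $|S|=M$.
For a larger set, we average over its subsets of size $M$.
\end{proof}

\subsection{Construction of the channel}\label{S4B}

\begin{theorem}[Direct Part for CQ Channels]\label{T3}
Fix $r\in(0,1)$, an integer $J\ge2$, and $0<\delta<\min\{r,\frac15\}$.
Put $c_J:=r+r(J-1)(1-r^{1/(J-1)})$.
For all large $m$, there is a CQ channel $W$ with $m$ input letters and output dimension at most $m$ such that
\begin{align}
\Riid(W)&\le r\ln m+\ln(J+2),\label{D1}\\
C(W)&\ge(1-5\delta)\,c_J\ln m-O(\ln\ln m).\label{D2}
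\end{align}
The implied constant depends only on $r$, $J$ and $\delta$.
\end{theorem}

We will use the following consequence of the joint convexity of the relative entropy.
If $W_x=(1-a)\sigma+a\rho_x$ for all $x\in\supp q$, where $a\in[0,1]$ and $\sigma,\rho_x$ are states, then
\begin{align}
I(q,W)\le a\,I(q,(\rho_x)_x)\le a\ln|\supp q| .\label{convex}
\end{align}

\begin{proof}
The proof has four steps. The first defines the channel, the next two prove \eqref{D1}, and the last proves \eqref{D2}.

{\bf Step 1:}
For $j\in[J]$, put
\begin{align*}
t_j:=r^{(J-j)/(J-1)},\qquad T_j:=r/t_j,\qquad w_j:=T_j-T_{j+1},
\end{align*}
where $T_{J+1}:=0$.
The $w_j$ are positive and sum to $T_1=1$. They satisfy
\begin{align}
t_j\sum_{i\ge j}w_i=t_jT_j=r\quad\text{for each }j,\qquad\sum_jw_jt_j=c_J .\label{profile}
\end{align}
Take $d,b,F,\alpha$ from Lemma \ref{L5}, and set
\begin{align*}
N:=\Big\lfloor\frac m{J+1+JF}\Big\rfloor,\qquad
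n_j:=\Big\lfloor\frac{t_j\ln N}{\ln b}\Big\rfloor,\qquad
M_j:=b^{n_j}\le N^{t_j},\qquad
\eta:=\frac\delta J,\qquad\lambda:=\eta\delta .
\end{align*}
For large $m$, all $n_j$ are at least $1$.
Let $a_j:=(1-\eta)^{J+1-j}$ for $j\in[J+1]$, so that $1-\delta\le a_j\le1$ and $a_j=(1-\eta)a_{j+1}$ for $j\le J$.

The output space is $\bigoplus_{j=1}^J\cH_j$, where $\cH_j=(\mathbb C^d)^{\otimes n_j}$.
On $\cH_j$, we have the maximally mixed state $u_j:=\pi_{n_j}$, the set $\cZ_{n_j}$, and the states $\omega_{j,x}$, $x\in[N]$, given by Lemma \ref{L6} with $n=n_j$.
With $U:=\sum_jw_ju_j$, the channel has the following \emph{signal letters} and \emph{repair letters}:
\begin{align*}
W_{j,x}&:=U+a_j\sum_{i=j}^Jw_i(\omega_{i,x}-u_i),&&j\in[J+1],\ x\in[N],\\
V_{j,\zeta}&:=U+\delta a_jw_j(\zeta-u_j),&&j\in[J],\ \zeta\in\cZ_{n_j}.
\end{align*}
In particular, $W_{J+1,x}=U$.
On each $\cH_i$, each of these operators is $w_i$ times a convex combination of states, so all of them are states.
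There are at most $(J+1)N+JFN\le m$ letters, and the dimension is at most $JN\le m$.
It suffices to prove \eqref{D1} and \eqref{D2} before padding.
We call $j$ the \emph{class} of the signal letter $(j,x)$, and we put all repair letters in one further class.

{\bf Step 2:}
We show that every input is equivalent to one that uses fewer than $M_j$ letters of class $j$, for each $j\in[J]$.

Let $j\in[J]$, and let $S\subset[N]$ have at least $M_j$ elements.
By \eqref{ext}, there is a distribution $\mu$ on $\cZ_{n_j}$ with
$\frac1{|S|}\sum_{x\in S}(\omega_{j,x}-u_j)=\lambda\sum_\zeta\mu(\zeta)(\zeta-u_j)$.
Since $\lambda=\eta\delta$ and $a_j=(1-\eta)a_{j+1}$, this gives the identity
\begin{align}
\frac1{|S|}\sum_{x\in S}W_{j,x}=\frac{1-\eta}{|S|}\sum_{x\in S}W_{j+1,x}+\eta\sum_\zeta\mu(\zeta)V_{j,\zeta}.\label{exchange}
\end{align}
Given an input $p$, we process the classes $j=1,\ldots,J$ in this order.
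Let $S$ be the set of $x$ for which $(j,x)$ currently has positive weight.
If $|S|\ge M_j$, subtract the least of these weights from each of them, and redistribute the removed mass according to the right side of \eqref{exchange}.
This keeps the output state, shrinks $S$, and adds no mass to the classes $1,\ldots,j$.
We repeat until $|S|<M_j$, and then pass to the next class.
The final input $q$ satisfies $W(q)=W(p)$ and has the required supports.

{\bf Step 3:}
We bound $I(q,W)$.
Let $q_k$ be $q$ conditioned on a class $k$ of positive probability.
There are $J+2$ classes, so the chain rule gives
\begin{align*}
I(q,W)\le\ln(J+2)+\max_kI(q_k,W).
\end{align*}
For $j\in[J]$, the state $W_{j,x}$ is a mixture of the state $T_j^{-1}\sum_{i\ge j}w_i\omega_{i,x}$, with weight $a_jT_j$, and a state that does not depend on $x$.
By \eqref{convex}, \eqref{profile} and Step 2,
\begin{align*}
I(q_j,W)\le T_j\ln M_j\le T_jt_j\ln N\le r\ln m .
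\end{align*}
The class $J+1$ carries no information.
Each repair letter is a mixture of the state $U+a_jw_j(\zeta-u_j)$, with weight $\delta$, and $U$.
By \eqref{convex}, the repair class carries at most $\delta\ln m\le r\ln m$.
Since $p$ was arbitrary, \eqref{D1} follows.

{\bf Step 4:}
We evaluate the uniform input on class $1$.
Its mutual information is $\sum_jw_j\chi_j$, where $\chi_j$ is the mutual information of the uniform ensemble of the states $(1-a_1)u_j+a_1\omega_{j,x}$, $x\in[N]$.
By \eqref{ext} with $S=[N]$ and the concavity of the entropy, the average of these states has entropy at least $(1-\lambda)n_j\ln d\ge(1-\delta)n_j\ln d$.
By the rank bound in Lemma \ref{L6}, each of them has entropy at most
\begin{align*}
(1-a_1)n_j\ln d+H(\omega_{j,x})+\ln2\le3\delta n_j\ln d+O(\ln\ln m).
\end{align*}
Moreover, $b\le d^{1+\delta}$ and $\ln N=\ln m-O(1)$ imply $n_j\ln d\ge\frac{t_j}{1+\delta}\ln m-O(1)$.
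Therefore,
\begin{align*}
\chi_j\ge(1-4\delta)n_j\ln d-O(\ln\ln m)\ge(1-5\delta)t_j\ln m-O(\ln\ln m).
\end{align*}
Summing with the weights $w_j$ and using \eqref{profile}, we obtain \eqref{D2}.
\end{proof}

\section{Converse for the Gap of CQ Channels}\label{S5}

\subsection{Reduction to measured channels}\label{S5A}
For a measurement $\cM$ with finitely many outcomes, let $\cM\circ W$ be the resulting classical channel, and put $\Cacc(W):=\sup_\cM C(\cM\circ W)$.

\begin{lemma}\label{L7}
A CQ channel $W$ with $m\ge3$ input letters satisfies $\Riid(W)\ge\Cacc(W)-\ln\ln m-1$.
\end{lemma}

\begin{proof}
Inputs with the same output under $W$ have the same output under $\cM\circ W$, and $I(q,W)\ge I(q,\cM\circ W)$ by data processing.
Hence $R(p,W)\ge R(p,\cM\circ W)$ for all $p$.
Now apply Lemma \ref{L1} to $\cM\circ W$.
\end{proof}

One consequence is that inputs which are i.i.d.\ over long blocks close the gap.

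\begin{cor}\label{C1}
Every CQ channel satisfies $\lim_{k\to\infty}\frac1k\Riid(W^{\otimes k})=C(W)$.
If $W$ is classical with $m\ge3$ input letters, then for all $k\ge1$,
\begin{align*}
0\le C(W)-\frac1k\Riid(W^{\otimes k})\le\frac{\ln k+\ln\ln m+1}k .
\end{align*}
\end{cor}

\begin{proof}
We have $C(W^{\otimes k})=kC(W)$, and the coding theorem \cite{Hol,SW} together with Fano's inequality gives $\frac1k\Cacc(W^{\otimes k})\to C(W)$.
Apply Lemmas \ref{L7} and \ref{L1} to $W^{\otimes k}$, which has $m^k$ letters.
\end{proof}

\begin{rem}
It is pointed out in \cite[Section III]{HCG} that the fixed-input converse for $W$ does not yield the worst-input converse, which is derived there from identification codes.
The fixed-input converses for all $W^{\otimes k}$ together do yield it.
Indeed, discarding the last incomplete block shows that $R_\epsilon(W)\ge\frac1kR_\epsilon(p,W^{\otimes k})$ for every distribution $p$ on $\cX^k$.
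The first formula in \eqref{rates} and Corollary \ref{C1} then give $R_\epsilon(W)\ge C(W)$ for all $\epsilon\in(0,1)$.
\end{rem}

\subsection{Upper bound on the gap}\label{S5B}
For states $\rho,\sigma$ and $\gamma\ge1$, let $E_\gamma(\rho\|\sigma):=\Tr(\rho-\gamma\sigma)_+\in[0,1]$, which is non-increasing in $\gamma$.
We need two known results.

\begin{prop}[\protect{\cite{Fre}, in the form of \cite{HT}}]\label{P3}
If $\supp\rho\subset\supp\sigma$, then
\begin{align*}
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\sigma)}\gamma+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma .
\end{align*}
\end{prop}

\begin{prop}[\protect{\cite[Theorem 1]{Cheng}}]\label{P4}
For an input $p$, let $\rho_{XB}:=\sum_xp(x)|x\rangle\langle x|\otimes W_x$.
For each integer $M\ge2$, there is a code with $M$ messages for one use of $W$ whose average success probability is at least $E_{M-1}(\rho_{XB}\|\rho_X\otimes\rho_B)$.
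\end{prop}

\begin{theorem}[Converse for CQ Channels]\label{T4}
A CQ channel $W$ with $m\ge3$ input letters satisfies
\begin{align}
C(W)\le\varphi\Big(\frac{\Riid(W)+\ln\ln m+2}{\ln m}\Big)\ln m+2 .\label{conv}
\end{align}
\end{theorem}

\begin{proof}
Let $p$ achieve the capacity.
Put $G(t):=E_{e^t}(\rho_{XB}\|\rho_X\otimes\rho_B)$ for $t\ge0$, and $a:=\Riid(W)+\ln\ln m+2$.
The second term in Proposition \ref{P3} contributes at most $1$, so
\begin{align}
C(W)\le\int_0^\infty G(t)\,dt+1 .\label{int}
\end{align}
Take $M=\lfloor e^t\rfloor+1$ in Proposition \ref{P4}.
The resulting code has success probability at least $G(t)$.
Fano's inequality, applied to its decoding measurement, gives $\Cacc(W)\ge G(t)\ln M-\ln2\ge tG(t)-\ln2$.
By Lemma \ref{L7},
\begin{align}
G(t)\le\min\{1,a/t\}\qquad\text{for }t>0.\label{weak}
\end{align}
Next, $G(t)=\sum_xp(x)\Tr(W_x-e^tW(p))_+$.
Since $W(p)\ge p(x)W_x$, only letters with $p(x)<e^{-t}$ contribute, and so $G(t)\le me^{-t}$.
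Thus, the range $t\ge\ln m$ contributes at most $1$ to \eqref{int}.
By \eqref{weak} and \eqref{phi}, the remaining range contributes at most $\varphi(a/\ln m)\ln m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bound on $\Dcq(m)$ follows from \eqref{conv} and $\varphi(r)\le r+1/e$.
The conditions on $(r,c)$ are necessary by \eqref{conv}, the continuity of $\varphi$, and $0\le\Riid(W)\le C(W)\le\ln m$.

For sufficiency, first let $r\in(0,1)$ and $c=\varphi(r)$.
In Theorem \ref{T3}, $c_J\to\varphi(r)$ as $J\to\infty$.
Letting $J\to\infty$ and $\delta\to0$ slowly enough with $m$, we obtain channels with
\begin{align*}
\limsup_{m\to\infty}\frac{\Riid(W^{(m)})}{\ln m}\le r,\qquad
\liminf_{m\to\infty}\frac{C(W^{(m)})}{\ln m}\ge\varphi(r).
\end{align*}
As $\varphi$ is continuous and strictly increasing on $[0,1]$, \eqref{conv} forces the two ratios to converge to $r$ and $\varphi(r)$.
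The choice $r=1/e$ proves $\Dcq(m)/\ln m\to1/e$.
The noiseless channel gives the pair $(1,1)$, and a constant channel gives $(0,0)$.

Finally, let $0<r\le c\le\varphi(r)$.
Put $r_0:=e^{1-c/r}\in[r,1]$ and $\theta:=r/r_0$.
Take the channel with $\lceil m^\theta\rceil$ letters from the sequence for $(r_0,\varphi(r_0))$, and pad it to $m$ letters.
The resulting pair is $(\theta r_0,\theta\varphi(r_0))=(r,c)$.
\end{proof}

\section{Discussion}\label{S6}

A simulator for a classical channel that is provisioned for all i.i.d.\ inputs falls short of the worst-input rate by at most $\ln\ln m+1$ nats.
For a CQ channel, it can fall short by a fraction $1/e$ of the description length of an input letter, and asymptotically by no more.
The large gap needs output states that are mixed as well as non-commuting.
If all $W_x$ are pure, then $I(q,W)=H(W(q))$ depends only on the output state, and the gap is zero.

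The separation also limits the method of Section \ref{S3A}.
The proof of Lemma \ref{L1} uses the classical structure only to obtain \eqref{moments}.
Hence, for some finite-dimensional quantum system, there is no random Hermitian operator $\Xi$ such that $\E\,e^{s(H(\rho)+\Tr\Xi\rho)}=s^s$ for all states $\rho$ and all $s>0$.
In this sense, the entropy sketch of \cite{CC} has no counterpart for the von Neumann entropy.

Several questions remain.
We have not determined the second term of $\Dcq(m)$.
Our extremal channels are random, and their output dimension grows with $m$, so the largest gap under a joint restriction on the alphabet and the dimension is open.
Lastly, Corollary \ref{C1} shows that blocks of length $O(\ln\ln m)$ bring the classical gap below one nat per letter.
We do not know the corresponding block length for CQ channels.

\end{document}
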